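\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\co}[1]{\langle #1\rangle}
\newcommand{\hS}{\hat S}
\newcommand{\bq}{\bar q}
\newcommand{\mbar}{\bar m}

\title{The Computational Limits of Persuasion Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the persuasion platform model of Arieli, Madmon and Tennenholtz, a platform decides what a sender learns about a user's type, with the aim of maximizing average user utility. Their two-state problem reduces to market segmentation and can be solved efficiently. We determine how far this tractability extends in the one-shot, two-action model when users have arbitrary utilities over more states. If the number of states is part of the input, the problem is $\Sigma_2^p$-complete. Moreover, for every fixed $\epsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to tell whether the platform can give users a $1-\epsilon$ fraction of their full-information utility or at most an $\epsilon$ fraction. This holds even if the sender uses binary recommendations and optimizes only up to a sufficiently small constant error. With $n$ types, $d$ states and $m$ messages, we solve the problem in time $n^{O(d\min\{m,d\})}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. With unrestricted messages the platform's exponent is then $\Theta(d^2)$, while the sender's is $O(d)$.
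\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Persuasion platforms}
An online marketplace often knows more about a buyer than the seller does, while the seller knows more about the product. \citet{amt} model this as two stages of disclosure. First, a platform tells a sender something about the user's type. The sender then uses this information to choose how to persuade the user to buy. The platform acts in the interest of the users.

For a product that is either good or bad, they show that the platform faces the market segmentation problem of \citet{bbm}, so an optimal policy can be found efficiently. They extend this reduction to larger state spaces under three sufficient conditions (their Proposition 1), which in effect describe each type by a single valuation. This raises the question of whether the conditions can be dropped, perhaps by reducing to some richer optimization problem.

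\paragraph{Many states}
We show that they cannot, unless the polynomial hierarchy collapses. With arbitrary user utilities, the platform's problem is complete for the second level of the hierarchy, whereas the sender's problem is in NP. The hardness covers almost the entire range of outcomes. In our instances, either one bit about the user's type secures nearly the utility that users would get from observing the state, or every policy leaves them nearly nothing. Telling these cases apart is $\Sigma_2^p$-hard.

The construction builds on a force that is already present with two states: the platform protects users who are easy to persuade by pooling them with users who are not. Almost all of our users belong to one \emph{ordinary} type. The rest are \emph{guards}, each of whom buys only if the sender's message satisfies some linear constraint. The platform must find a set of guards such that every way of exploiting the ordinary users loses too many sales to those guards.

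\paragraph{A fixed number of states}
With $n$ types and a fixed number $d$ of states, the problem becomes polynomial, and the question is the degree of the polynomial. A sender with unrestricted messages needs to consider only $n^{O(d)}$ posteriors, and can combine them by linear programming. The platform can enumerate all combinations of $d$ such posteriors, which takes time $n^{O(d^2)}$. One might expect linear programming to remove this enumeration as well. We show that under the Exponential Time Hypothesis (ETH) the quadratic exponent is necessary, even for approximation.

\paragraph{Our contribution}
We prove three results on the one-shot problem, in which the sender has $m\ge2$ messages. First, the problem is $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to approximate within any constant factor (Theorem \ref{thm:sigma}). Second, an optimal policy can be computed in time $n^{O(d\min\{m,d\})}$ times a polynomial in the input size (Theorem \ref{thm:alg}). The algorithm extends to any finite set of user actions. For fixed $d$, this gives an algorithmic solution to the multi-action problem left open by \citet{amt}. Third, under ETH the exponent is optimal up to a constant factor, for every $m$ and all large $d$, already with two actions (Theorem \ref{thm:eth}).

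\paragraph{Paper structure}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:many} presents the model, develops the guard systems used in both lower bounds, and proves $\Sigma_2^p$-completeness. Section \ref{sec:fixed} gives matching bounds for a fixed number of states, and section \ref{sec:discussion} concludes. The lemmas are proved in the appendix.

\section{Related Work}
\label{sec:related}

The model is due to \citet{amt}, and builds on the persuasion framework of \citet{kg} and the segmentation framework of \citet{bbm}. Algorithms for segmentation have been developed for a partially informed intermediary \citep{cummings} and, recently, for a seller with a private cost \citep{deng}. In both, the seller chooses a single price. \citet{hs} study when the welfare conclusions of \citet{bbm} survive with several products. We know of no published computational lower bound for the persuasion platform problem.

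The closest complexity results concern the sender alone. A sender who faces a distribution of types solves a public persuasion problem with no externalities. \citet{dx} show that this problem is NP-hard to approximate within any constant factor. We borrow their idea of encoding a combinatorial instance in the states and in the receivers' acceptance constraints. \citet{xu} solves the sender's problem in time $\mathrm{poly}(n^d)$ for nondegenerate payoffs by means of hyperplane arrangements. Our algorithm combines this technique with the revelation principle. Neither result determines the complexity of the platform's problem, since the platform chooses which distributions the sender faces and has a different objective. Our lower bounds place the platform's problem above these upper bounds for the sender: $\Sigma_2^p$ against NP, and $n^{\Omega(d^2)}$ against $n^{O(d)}$.

The link between multilevel optimization and the polynomial hierarchy goes back to \citet{jeroslow}; see \citet{sc} for recent results on bilevel integer programs and pricing. Unlike the leader in those problems, the platform can only disclose information, and the sender's strategy set is fixed. Our first reduction starts from a gap theorem of \citet{hrt}. Our second starts from the $K$-SUM problem, whose hardness under ETH is due to \citet{pw}.

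\section{Persuasion Platforms with Many States}
\label{sec:many}

\subsection{The Model}

Let $\Omega$ be a set of $d\ge2$ states with a full-support prior $\mu$. Let $\Theta$ be a set of $n\ge 2$ user types with prior $x^*$, independent of the state. A user of type $\theta$ gets $u^\theta(\omega)\in\R$ from buying in state $\omega$, and $0$ from not buying. The sender gets $1$ if the user buys and $0$ otherwise. All inputs are explicitly listed rational numbers.

The sender has $m\in\{2,3,\dots,\infty\}$ messages, where $m=\infty$ allows any finite number. The binary recommendations of \citet{amt} correspond to $m=2$. We identify a \emph{message} with the vector $q\in[0,1]^\Omega$ of probabilities with which it is sent in each state. A \emph{strategy} $p$ is a list of at most $m$ messages that sum to the all-ones vector.

The user knows the strategy that applies to it, responds optimally to every message, and buys when indifferent. Thus type $\theta$ \emph{accepts} $q$ if and only if
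\[
L_\theta(q):=\sum_{\omega\in\Omega}\mu(\omega)u^\theta(\omega)q(\omega)\ \ge\ 0 .
\]
Given $p$, let $\bq_\theta$ be the sum of the messages that $\theta$ accepts. The purchase probability and the utility of this type are
\[
S_\theta(p)=\sum_{\omega\in\Omega}\mu(\omega)\bq_\theta(\omega),
\qquad
R_\theta(p)=L_\theta(\bq_\theta)=\sum_{q\in p}\max\{L_\theta(q),0\}.
\]
For $x\in\Delta(\Theta)$, the sender's utility is $U_S(p;x)=\sum_\theta x_\theta S_\theta(p)$ and the platform's utility is $U_P(p;x)=\sum_\theta x_\theta R_\theta(p)$. A strategy is a \emph{$\zeta$-best response} to $x$ if it maximizes $U_S(\cdot\,;x)$ up to an additive error $\zeta$.

A \emph{platform policy} is a finitely supported distribution $\sigma$ over $\Delta(\Theta)$ with mean $x^*$. Its value is $\E_{x\sim\sigma}[U_P(p(x);x)]$, where $p(x)$ is the best response to $x$ that the platform prefers. We write $\OPT$ for the largest value of a policy. Our lower bounds will not depend on how the sender breaks ties.

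The same definitions apply to any finite set $A$ of user actions. In that case both players' utilities depend on the action and the state, and the user breaks ties in favor of the sender. We use this generality only in Theorem \ref{thm:alg} and in the following lemma, which also shows that best responses exist. Let $\mbar=\min\{m,d\}$.

\begin{lemma}
\label{lem:candidates}
There is a set $\mathcal P$ of $(n|A|)^{O(d\mbar)}$ strategies, each of polynomial encoding size, that contains a platform-preferred best response to every $x\in\Delta(\Theta)$. It can be listed in time $(n|A|)^{O(d\mbar)}$ times a polynomial in the input size.
\end{lemma}

An instance is \emph{normalized} if every type would get utility $1$ from observing the state, that is, $\E_{\omega\sim\mu}[\max\{u^\theta(\omega),0\}]=1$ for all $\theta$. In that case $0\le R_\theta\le1$.

\begin{definition}
A normalized instance is $(\epsilon,\zeta)$-protectable if there is a set of types such that disclosing whether the user belongs to it yields average user utility at least $1-\epsilon$, whichever $\zeta$-best responses the sender uses. It is $(\epsilon,\zeta)$-unprotectable if every policy yields at most $\epsilon$, whichever $\zeta$-best responses the sender uses.
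\end{definition}

In particular, $\OPT\ge1-\epsilon$ in the first case and $\OPT\le\epsilon$ in the second.

\subsection{Guard Systems: From Constraints To Users}
\label{subsec:guards}

Given any full-support prior, every linear form is $L_\theta$ for a suitable utility function. We can therefore design the users' behavior first and choose the prior afterwards. The prior will be concentrated on a few \emph{anchor} states. The remaining states affect who buys, but add little to sales.

\begin{definition}
A guard system consists of a finite state set $\Omega$, a set $H\subset\Omega$ of anchors, a good state $g\in H$, a bad state $b\in\Omega\setminus H$, rational numbers $M\ge D\ge2$, and a nonempty finite set $\Gamma$ of guards. Each guard $\gamma$ has a rational linear form $L_\gamma$ with at least one positive coefficient. The ordinary type, denoted by $0$, has the form
\[
L_0(q)=q(g)-t(q),\qquad\text{where}\quad t(q)=q(b)+M\sum_{h\in H\setminus\{g\}}q(h).
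\]
The anchor sales to $\theta\in\Gamma\cup\{0\}$ are $\hS_\theta(p)=\sum_{h\in H}\bq_\theta(h)$.
\end{definition}

The sender would like to pool $b$ with $g$, which leaves the ordinary type with no surplus. In a strong system, some set of guards makes this costly. In a weak system it is almost free, however the guards are weighted.

\begin{definition}
A guard system is strong if there is a set $T\subseteq\Gamma$ such that:
\begin{enumerate}
\item[(S1)] Some strategy $p^\circ$ has $\hS_\theta(p^\circ)\ge1$ for all $\theta\in T\cup\{0\}$.
\item[(S2)] Every strategy $p$ satisfies
$\displaystyle \frac1{|\Gamma|}\sum_{\gamma\in T}\big(\hS_\gamma(p)-1\big)\le\frac DM-\frac{1-R_0(p)}{D}$.
\end{enumerate}
It is weak if for every $x\in\R_+^\Gamma$ there is a strategy $p^x$ such that:
\begin{enumerate}
\item[(W1)] Some message of $p^x$ equals $1$ on $g$ and $b$, and $0$ on all other anchors.
\item[(W2)] Every strategy $p$ satisfies
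$\sum_{\gamma}x_\gamma\hS_\gamma(p)\le\sum_{\gamma}x_\gamma\big(\hS_\gamma(p^x)+D/M\big)$.
\end{enumerate}
\end{definition}

In both of our constructions, $D$ does not depend on $M$, and $M$ may be any number that is at least $D$. Given a rational $\epsilon\in(0,1/2)$, we set
\[
\kappa=\epsilon/6,\qquad M=D^2/\kappa^2,\qquad G=D/M=\kappa^2/D.
\]
The \emph{induced instance} is defined as follows. Each anchor has weight $1$, state $b$ has weight $G$, and every other state has weight $\kappa G/d$. The prior $\mu$ is obtained by dividing by the total weight $Z\le|H|+1$. The types are $\Theta=\{0\}\cup\Gamma$, with $x^*_0=1-\kappa$ and $x^*_\gamma=\kappa/|\Gamma|$. Finally, we rescale each form so that its positive coefficients sum to $1$, and let $u^\theta(\omega)$ be the coefficient of $q(\omega)$ divided by $\mu(\omega)$. The rescaling leaves $L_0$ and all acceptance decisions unchanged, and the instance is normalized.

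\begin{lemma}
\label{lem:embed}
Let $\zeta=\kappa^3/(D(|H|+1))$. A strong guard system induces an $(\epsilon,\zeta)$-protectable instance, in which the ordinary type alone contributes $1-\epsilon$ or more to average user utility. A weak guard system induces an $(\epsilon,\zeta)$-unprotectable instance.
\end{lemma}

\subsection{Hardness of the Platform's Problem}

Recall that $\Sigma_2^p$ is the class of problems of the form ``is there $y$ such that for all $z$ a polynomial-time test succeeds?'', where $y$ and $z$ have polynomial length.

\begin{theorem}
\label{thm:sigma}
Fix $m\in\{2,3,\dots,\infty\}$. Deciding whether $\OPT$ is at least a given rational number is $\Sigma_2^p$-complete. Moreover, for every $\epsilon\in(0,1/2)$ there is $\zeta>0$, depending only on $\epsilon$, such that it is $\Sigma_2^p$-hard to distinguish $(\epsilon,\zeta)$-protectable instances from $(\epsilon,\zeta)$-unprotectable ones.
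\end{theorem}

\begin{corollary}
\label{cor:oracle}
Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle approximates $\OPT$ within a constant factor, or finds a policy whose value is a constant fraction of $\OPT$.
\end{corollary}

The first claim follows by taking $\epsilon$ small. The second follows from the first, because an NP oracle can evaluate a policy: by Lemma \ref{lem:candidates}, finding the platform-preferred best response is a maximization over strategies of polynomial size. Under the same assumption, the general problem therefore has no efficient reduction to market segmentation, to the sender's problem, or to any other problem in NP.

\subsection{Proof of Theorem \ref{thm:sigma}}

We use the following result, which its authors state for the complementary class.

\begin{theorem}[\citealp{hrt}]
\label{thm:hrt}
There are constants $B\ge1$ and $\beta\in(0,1)$ for which the following is $\Sigma_2^p$-hard. Given a 3-CNF formula $\psi(y,z)$ in which every variable occurs at most $B$ times, distinguish between two cases:
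\begin{enumerate}
\item[(Y)] There is $y^*$ such that, for every $z$, the assignment $(y^*,z)$ violates at least a $\beta$ fraction of the clauses.
\item[(N)] For every $y$ there is $z$ such that $(y,z)$ satisfies all clauses.
\end{enumerate}
\end{theorem}

Given such a formula, discard the variables that do not occur in it. We build a guard system with $D=\lceil21B/\beta\rceil$. Its states are two anchors $g$ and $g'$, the bad state $b$, and one state for each literal. Thus $t(q)=q(b)+Mq(g')$. There is one guard for each literal and one for each clause:
\begin{align*}
L_\ell(q)&=q(\ell)-q(\neg\ell)-q(g)-Mq(g') &&\text{for a $y$-literal $\ell$,}\\
L_\ell(q)&=q(\ell)-q(\neg\ell)-q(g)-q(g') &&\text{for a $z$-literal $\ell$,}\\
L_C(q)&=\sum_{\ell\in C}q(\ell)-t(q) &&\text{for a clause $C$.}
\end{align*}

The coefficient of $q(g')$ is what separates the two quantifiers. Opposite $y$-literals compete for the anchor $g$, so the platform can fix $y$ by choosing which of them to include in a segment. Opposite $z$-literals can both be served, one on each anchor. The sender's anchor sales are the same in either order, so the choice of $z$ stays with the sender.

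\begin{lemma}
\label{lem:sat-weak}
In case (N), the guard system is weak for every $m\ge2$.
\end{lemma}

\begin{lemma}
\label{lem:sat-strong}
In case (Y), the guard system is strong for every $m\ge2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sigma}}]
We may assume that $\epsilon$ is rational. The induced instance can be built in polynomial time. By Lemmas \ref{lem:embed}--\ref{lem:sat-strong}, it is $(\epsilon,\zeta)$-protectable in case (Y) and $(\epsilon,\zeta)$-unprotectable in case (N), where $\zeta=\kappa^3/(3D)$ depends only on $\epsilon$. This proves the second claim, and also the hardness of deciding whether $\OPT\ge1/2$.

For membership in $\Sigma_2^p$, let $X_p$ be the set of posteriors to which $p\in\mathcal P$ is a best response. It is the polytope cut out of $\Delta(\Theta)$ by the inequalities $U_S(p;x)\ge U_S(p';x)$ for $p'\in\mathcal P$. Each inequality has polynomial size, and hence so does each vertex. Splitting a posterior in $X_p$ into vertices of $X_p$, while keeping the response $p$, preserves user utility. So $\OPT$ is the value of a linear program with one nonnegative weight for each pair of a strategy $p\in\mathcal P$ and a vertex of $X_p$, and with $n$ equations stating that the mean posterior is $x^*$. A basic optimal solution has at most $n$ positive weights, each of polynomial size.

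The existential quantifier supplies these weights, posteriors and strategies. Their feasibility and value are checked directly. The universal quantifier checks that no strategy of polynomial size is better for the sender at any of the posteriors, which suffices by Lemma \ref{lem:candidates}.
\end{proof}

Normalized instances may have large utilities in rare states. Additive hardness also holds for bounded utilities.

\begin{corollary}
There is a constant $\epsilon_0>0$ such that, for every fixed $m$, approximating $\OPT$ within an additive error $\epsilon_0$ is $\Sigma_2^p$-hard when all user utilities lie in $[-1,1]$.
\end{corollary}

\begin{proof}
Take $\epsilon=1/3$ above, so that $M$ is an absolute constant. The nonzero utilities of the ordinary type are $Z$, $-Z/G$ and $-ZM$, all at most $3M$ in absolute value. Multiply them by $1/(3M)$. Multiply each guard's utilities by a positive factor that is at most $1/(3M)$ and brings them into $[-1,1]$. The behavior of the users and the sender is unchanged. By Lemma \ref{lem:embed}, now $\OPT\ge2/(9M)$ in case (Y) and $\OPT\le1/(9M)$ in case (N).
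\end{proof}

\section{Persuasion Platforms with a Fixed Number of States}
\label{sec:fixed}

\subsection{Optimal Platform Policy}

\begin{theorem}
\label{thm:alg}
For any finite set $A$ of user actions, an optimal platform policy can be computed in time $(n|A|)^{O(d\mbar)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let $\lambda_{p,\theta}\ge0$ be the probability that the type is $\theta$ and the platform induces $p\in\mathcal P$. Consider the linear program
\begin{align*}
\max\quad&\sum_{p,\theta}\lambda_{p,\theta}R_\theta(p)\\
\text{s.t.}\quad&\sum_{p}\lambda_{p,\theta}=x^*_\theta&&\forall\theta\in\Theta,\\
&\sum_\theta\lambda_{p,\theta}\big(S_\theta(p)-S_\theta(p')\big)\ge0&&\forall p,p'\in\mathcal P.
\end{align*}
By Lemma \ref{lem:candidates}, any policy gives a feasible solution of the same value, by merging posteriors that have the same response in $\mathcal P$. Conversely, normalizing the nonzero vectors $\lambda_{p,\cdot}$ of a feasible solution gives a policy in which each $p$ is a best response to its posterior. The value of this policy is at least that of the solution. The program has $n|\mathcal P|$ variables and $n+|\mathcal P|^2$ constraints.
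\end{proof}

With two actions and $m=\infty$, the running time is $n^{O(d^2)}$ up to a polynomial factor. The sender's problem takes only $n^{O(d)}$, by the following version of the argument of \citet{xu}, which needs no nondegeneracy. A message $q$ lies in the cone of nonnegative vectors accepted by all types that accept $q$. Splitting $q$ along the extreme rays of this cone loses no sales. Each such ray is determined by $d-1$ of the $n+d$ equations $L_\theta(q)=0$ and $q(\omega)=0$. The sender can therefore solve a linear program over at most $\binom{n+d}{d-1}=n^{O(d)}$ rays.

\subsection{A Matching Lower Bound}

ETH asserts that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$. We now return to two actions.

\begin{theorem}
\label{thm:eth}
Assume ETH. There are absolute constants $c>0$ and $d_0$ such that the following holds for every fixed $d\ge d_0$, $m\in\{2,3,\dots,\infty\}$ and $\epsilon\in(0,1/2)$. No algorithm distinguishes $(\epsilon,0)$-protectable instances from $(\epsilon,0)$-unprotectable ones in time
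\[
O\big(n^{c\,d\min\{m,d\}}\big),
\]
even when every input number has $O_{d,\epsilon}(\log n)$ bits.
\end{theorem}

Under ETH, the optimal exponent is thus $\Theta(d)$ for binary recommendations and $\Theta(d^2)$ for unrestricted messages. This is so both for exact optimization and for approximation within any constant factor.

\subsection{Proof of Theorem \ref{thm:eth}}

In the $K$-SUM problem we are given $K$ lists of $N$ integers, and ask whether one can select an entry from each list so that the sum is zero. We encode $K=\rho k$ lists with only $2\rho+2k+3$ states and $\rho+1$ messages. The saving comes from using the same states for different lists in different messages.

Arrange the lists in $\rho$ rows of $k$ lists each. Let $a_{r,i,j}$ be entry $j\in[N]$ of list $i\in[k]$ in row $r\in[\rho]$. Let $\bar a=\max\{1,\max|a_{r,i,j}|\}$ and $\Lambda=N+k\bar a+1$.

\paragraph{States}
There are anchors $g=g_1,\dots,g_\rho$, the bad state $b$, \emph{local} states $e_1,\dots,e_k$, $w_1,\dots,w_k$ and $v$, and \emph{shared} states $s_0,\dots,s_\rho$. We may add states that appear in no form, to bring the total to $d$. For each row $r$, define the \emph{coordinates} of a message $q$ by the linear forms
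\[
\co{\omega}_r=
\begin{cases}
\Lambda\big(2\rho\, q(\omega)-q(g_r)\big)&\text{if $\omega$ is local,}\\
\Lambda\big(\rho\, q(\omega)-q(g_r)\big)&\text{if $\omega$ is shared.}
\end{cases}
\]
The next lemma shows that the sender can set local coordinates independently in each row, and can set shared coordinates as long as they balance across rows.

\begin{lemma}
\label{lem:realize}
Assign a target in $[-\Lambda,\Lambda]$ to every coordinate of every row, so that the targets of each shared state sum to zero over the rows. Then there is a strategy $(q^1,\dots,q^{\rho+1})$ in which, for every $r\in[\rho]$, the message $q^r$ equals $1$ on $g_r$, vanishes on the other anchors, and meets the targets of row $r$. State $b$ may be assigned entirely to $q^1$ or entirely to $q^{\rho+1}$.
\end{lemma}

\paragraph{Guards}
Let $o_r(q)=\sum_{r'\ne r}q(g_{r'})$, and let $\chi_{l,r}=\ind{r=l}-\ind{r\equiv l+1\ (\mathrm{mod}\ \rho)}$. Row $r$ has a guard with form $F(q)-Mo_r(q)$ for each of the following choices of $F$:
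\begin{align*}
&\text{(a)}\quad q(g_r),\\
&\text{(b)}\quad \co{s_l}_r-\chi_{l,r}\co{v}_r &&l\in[\rho],\\
&\text{(c)}\quad \co{s_0}_r+\textstyle\sum_{i=1}^k\co{w_i}_r-\ind{r=1}\,q(b),\\
&\text{(d)}\quad \co{e_i}_r-j\,q(g_r) &&i\in[k],\ j\in[N],\\
&\text{(e)}\quad j\,q(g_r)-\co{e_i}_r+\tfrac1M\big(a_{r,i,j}\co{v}_r-\co{w_i}_r\big) &&i\in[k],\ j\in[N].
\end{align*}
Thus $|\Gamma|=\rho(\rho+2+2kN)$. We set $Q=4\rho\Lambda^2$ and $D=2dQ|\Gamma|$. For $M\ge D$, the five kinds of forms have positive coefficients on $g_r$, $s_l$, $s_0$, $e_i$ and $g_r$, respectively, so this is a guard system.

The platform selects entry $j$ of list $(r,i)$ by including the guards (d) and (e) with index $j$. Together they impose $\co{w_i}_r\le a_{r,i,j}\co{v}_r$. Including two such pairs for one list does not help, since the pairs ask for different values of $\co{e_i}_r$. The guards (b) force a common value of $\co{v}_r$ across rows. The guards (c) then bound $q^1(b)$ by this common value times the sum of the selected entries. Hence the sender can pool $b$ with $g$ for free exactly when that sum is nonzero. The next two lemmas make this precise, allowing for senders who split the anchors among many messages.

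\begin{lemma}
\label{lem:sum-strong}
If some selection sums to zero, the guard system is strong for every $m\ge\rho+1$.
\end{lemma}

\begin{lemma}
\label{lem:sum-weak}
If no selection sums to zero, the guard system is weak for every $m\ge\rho+1$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:eth}}]
By the sparsification lemma \citep{ipz}, ETH also gives an exponential lower bound for 3-SAT in the number of variables plus clauses. The textbook reduction to Subset Sum \citep[Section 34.5.5]{clrs} uses two integers and one decimal digit for each variable and each clause. Hence there is $\eta\in(0,1)$ such that Subset Sum on $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\eta\nu})$. Put $c=\eta/200$ and $d_0=\lceil100/\eta\rceil$.

Fix $d\ge d_0$, $m$ and a rational $\epsilon$. Let $k=\lfloor(d-3)/4\rfloor$ and $\rho=\min\{m-1,k\}$. Then $2\rho+2k+3\le d$ and $\rho+1\le m$. Also $k\ge d/10$ and $\rho\ge\mbar/10$, so
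\[
K=\rho k\ \ge\ d\mbar/100\ \ge\ 2/\eta .
\]
Given a Subset Sum instance, divide its integers into $K$ groups of size at most $\lceil\nu/K\rceil$. List the subset sums of each group, repeating entries to reach length $N=2^{\lceil\nu/K\rceil}$, and subtract the target from every entry of the first list. Some selection sums to zero if and only if the Subset Sum instance has a solution.

The induced platform instance has $d$ states and $n=\Theta(2^{\nu/K})$ types. Its numbers have $O(\nu)=O(\log n)$ bits, where the constants depend on $d$ and $\epsilon$. It can be built in time $2^{\eta\nu/2}\mathrm{poly}(\nu)$. By Lemmas \ref{lem:embed}, \ref{lem:sum-strong} and \ref{lem:sum-weak}, it is $(\epsilon,0)$-protectable if a solution exists, and $(\epsilon,0)$-unprotectable otherwise. An algorithm as in the theorem would decide it in time $O(n^{100cK})=O(2^{\eta\nu/2})$, a contradiction.
\end{proof}

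\section{Discussion}
\label{sec:discussion}

The reduction of \citet{amt} makes the platform's problem as easy as market segmentation. Our results show that, under standard complexity assumptions, any efficient extension must restrict either the users' preferences or the number of states. The difficulty does not come from a rich action set, since two actions suffice. Nor does it require a very diverse population, since all but an arbitrarily small constant fraction of our users are identical. The preferences of the remaining minority determine whether the majority can get nearly all of its full-information utility or nearly none.

Several questions remain. We determine the exponent only up to a constant factor. Theorem \ref{thm:sigma} allows the sender a constant optimization error but Theorem \ref{thm:eth} does not, and we do not know whether such an error removes the quadratic exponent. Our users best respond exactly, and our sender cannot screen them with a menu. Finally, we study only the one-shot problem. In the reputation-based model of \citet{amt}, a sufficiently strong punishment lets the platform demand truthful recommendations outright. It would be interesting to know how much punishment power makes the many-state problem tractable.

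\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:candidates}}

\begin{proof}
Lists of $\mbar$ vectors that sum to the all-ones vector form an affine space of dimension $(\mbar-1)d$. In this space, consider the equations stating that one entry of one message is zero, or that one type is indifferent between two actions after one message. There are at most $\mbar(d+n|A|^2)$ of them. Let $\mathcal P$ consist of the strategies that are the unique solution of some $(\mbar-1)d$ of these equations. The number of systems to solve is at most
\[
\binom{\mbar(d+n|A|^2)}{(\mbar-1)d}\le\big(6(1+n|A|^2)\big)^{(\mbar-1)d},
\]
and each solution has polynomial size. It remains to show that, for any $x$ and any strategy $p$, some member of $\mathcal P$ is at least as good as $p$ in the lexicographic order on $(U_S,U_P)$.

Let $q^1,\dots,q^J$ be the nonzero messages of $p$. The weights $\lambda\in\R_+^J$ for which $\sum_j\lambda_jq^j$ is the all-ones vector form a polytope. Rescaling a message does not change the response to it, so both utilities are linear in $\lambda$. A lexicographic maximum is attained at a vertex, which has at most $d$ positive weights. We may therefore assume that $p$ has exactly $\mbar$ messages, some possibly zero.

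Now fix the action that each type takes after each message of $p$. The strategies under which all these actions remain optimal form a polytope whose vertices lie in $\mathcal P$. On this polytope $U_P$ is linear. Since users break ties in favor of the sender, $U_S$ is at least the linear function given by the fixed actions, with equality at $p$. A vertex that lexicographically maximizes these two linear functions is thus at least as good as $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}

\begin{proof}
Note that $Z\zeta\le\kappa G$, and that the states outside $H\cup\{b\}$ have total weight at most $\kappa G$. Hence, for every type and every strategy,
\begin{equation}
\label{eq:guard-sales}
\hS_\theta(p)\le ZS_\theta(p)\le\hS_\theta(p)+2G.
\end{equation}
Since $GM\ge1$, the ordinary type satisfies $ZS_0(p)\le\bq_0(g)+G\,t(\bq_0)+\kappa G$. As $t(\bq_0)=\bq_0(g)-R_0(p)$ and $\bq_0(g)\le1$, we get
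\begin{equation}
\label{eq:ord-sales}
ZS_0(p)\le1+G\big(1-R_0(p)\big)+\kappa G\le1+2G.
\end{equation}

\emph{Strong systems.} Let the platform disclose whether the type is in $T\cup\{0\}$, and let $p$ be a $\zeta$-best response on this segment. Comparing $p$ with $p^\circ$, and using (S1), \eqref{eq:guard-sales}, \eqref{eq:ord-sales} and (S2),
\begin{align*}
-G&\le\sum_{\theta\in T\cup\{0\}}x^*_\theta\big(ZS_\theta(p)-1\big)\\
&\le2G+\frac{\kappa}{|\Gamma|}\sum_{\gamma\in T}\big(\hS_\gamma(p)-1\big)
\le3G-\frac{\kappa(1-R_0(p))}{D}.
\end{align*}
Thus $1-R_0(p)\le4GD/\kappa=4\kappa$. The ordinary type contributes at least $(1-\kappa)(1-4\kappa)\ge1-\epsilon$ to average user utility, and no type has negative utility.

\emph{Weak systems.} Let $p$ be a $\zeta$-best response to any posterior $x$, and let $p^x$ be the strategy for the guard weights of $x$. By (W1), $ZS_0(p^x)\ge1+G$. By \eqref{eq:guard-sales}, \eqref{eq:ord-sales} and (W2),
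\[
-\kappa G\le Z\big(U_S(p;x)-U_S(p^x;x)\big)\le x_0\big(\kappa G-GR_0(p)\big)+3G(1-x_0).
\]
Hence $x_0R_0(p)\le2\kappa+3(1-x_0)$. Each guard has utility at most $1$, so $U_P(p;x)\le2\kappa+4(1-x_0)$. Under any policy the mean of $1-x_0$ is $\kappa$. Average user utility is therefore at most $6\kappa=\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sat-weak}}

\begin{proof}
We first record three facts that hold for every strategy.
\begin{enumerate}
\item[(F1)] The guards of $\ell$ and $\neg\ell$ cannot both accept a message with $q(g)>0$, because their forms sum to at most $-2q(g)$.
\item[(F2)] For a $z$-literal $\ell$, the inequality $L_\ell(\bq_\ell)\ge0$ gives $\hS_\ell\le\bq_\ell(\ell)\le1$.
\item[(F3)] For the guard $\gamma$ of a $y$-literal or a clause, $L_\gamma(\bq_\gamma)\ge0$ gives $\bq_\gamma(g')\le3/M$. Hence $\hS_\gamma\le\bq_\gamma(g)+3/M$.
\end{enumerate}

Each truth assignment defines a two-message strategy. The first message equals $1$ on $g$ and on the true literals. The second equals $1$ on $g'$ and on the false literals. State $b$ is assigned to one of the two. The guard of every true literal accepts the first message, and the guard of every false $z$-literal accepts the second. A clause guard accepts the first message if the clause is satisfied or if $b$ is assigned to the second message.

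Now assume (N) and fix $x\in\R_+^\Gamma$. Choose $y$ so that each true $y$-literal has at least the weight of its negation, and choose $z$ so that $\psi(y,z)$ holds. Let $p^x$ be the strategy of this assignment, with $b$ in the first message. Then (W1) holds.

For (W2), each $z$-literal guard and each clause guard has anchor sales at least $1$ under $p^x$, and at most $1+3/M$ under any strategy. A pair of opposite $y$-literals contributes at least $\max\{x_\ell,x_{\neg\ell}\}$ under $p^x$. By (F1) and (F3), it contributes at most $\max\{x_\ell,x_{\neg\ell}\}+3(x_\ell+x_{\neg\ell})/M$ under any strategy. Since $D\ge3$, summing these bounds gives (W2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:sat-strong}}

\begin{proof}
We use the facts and the assignment strategies of the previous proof. Let $T$ contain all guards except those of the $y$-literals that are false under $y^*$. For (S1), take the strategy of any assignment $(y^*,z)$, with $b$ in the second message.

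For (S2), fix a strategy $p$. For $\gamma\in T$, let $\delta_\gamma=1-\hS_\gamma(p)$ if $\gamma$ is the guard of a $z$-literal, and let $\delta_\gamma=1-\bq_\gamma(g)$ otherwise. These numbers are nonnegative. Writing $\delta=\sum_{\gamma\in T}\delta_\gamma$, fact (F3) gives
\begin{equation}
\label{eq:deficit}
\sum_{\gamma\in T}\big(\hS_\gamma(p)-1\big)\le\frac{3|\Gamma|}{M}-\delta .
\end{equation}

To each message $q$ with $q(g)>0$ we associate an assignment: $y=y^*$, and $z_i$ is true if and only if the guard of the literal $z_i$ accepts $q$. For a literal $\ell$, let $E_\ell$ be the sum of $\min\{q(g),q(\ell)\}$ over the messages whose assignment makes $\ell$ false. There are three cases.
\begin{itemize}
\item If $\ell$ is a $z$-literal, its guard rejects all of these messages, either by definition or by (F1). By (F2), $E_\ell\le1-\bq_\ell(\ell)\le\delta_\ell$.
\item If $\ell$ is a $y$-literal that is true under $y^*$, then $E_\ell=0$.
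\item If $\ell$ is a $y$-literal that is false under $y^*$, then the guard of $\neg\ell$ is in $T$. The messages it rejects contribute at most $1-\bq_{\neg\ell}(g)=\delta_{\neg\ell}$. Those it accepts contribute at most $\bq_{\neg\ell}(\ell)\le\bq_{\neg\ell}(\neg\ell)-\bq_{\neg\ell}(g)\le\delta_{\neg\ell}$.
\end{itemize}
It follows that $\sum_\ell E_\ell\le2\delta$.

For every message $q$ and clause $C$,
\[
\min\{q(g),t(q)\}\le q(g)\ind{L_C(q)<0}+\sum_{\ell\in C}\min\{q(g),q(\ell)\},
\]
because acceptance by the guard of $C$ means $t(q)\le\sum_{\ell\in C}q(\ell)$. Sum this inequality over all pairs $(q,C)$ in which $q(g)>0$ and the assignment of $q$ violates $C$. Let $\mathcal C$ be the set of clauses. By (Y), each such message occurs in at least $\beta|\mathcal C|$ pairs. Also $\sum_q\min\{q(g),t(q)\}=1-R_0(p)$, and each literal lies in at most $B$ clauses. Therefore
\[
\beta|\mathcal C|\big(1-R_0(p)\big)\le\sum_{C}\delta_C+B\sum_\ell E_\ell\le3B\delta .
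\]
There are at most $6|\mathcal C|$ literals, so $|\Gamma|\le7|\mathcal C|$ and $\delta/|\Gamma|\ge(1-R_0(p))/D$. Together with \eqref{eq:deficit}, this is (S2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:realize}}

\begin{proof}
To meet a target $\tau$ for $\co{\omega}_r$, set $q^r(\omega)=(1+\tau/\Lambda)/(2\rho)$ if $\omega$ is local, and $q^r(\omega)=(1+\tau/\Lambda)/\rho$ if $\omega$ is shared. These entries are nonnegative. Their sum over the rows is at most $1$ for a local state, and exactly $1$ for a shared state. Assign the anchors and $b$ as required, and put all remaining probability in $q^{\rho+1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sum-strong}}

\begin{proof}
We begin with bounds that hold for any lists. For $q\ge0$, every coordinate is at most $2\rho\Lambda\|q\|_\infty$ in absolute value. Each of $N$, $k+1$ and $\bar a+1$ is at most $\Lambda$. Hence every $F$ in (a)--(e) satisfies $F(q)\le Q\|q\|_\infty$, and also
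\begin{equation}
\label{eq:payload}
a_{r,i,j}\co{v}_r-\co{w_i}_r\le Q\|q\|_\infty .
\end{equation}
For a guard $\gamma$ of row $r$, the inequality $L_\gamma(\bq_\gamma)\ge0$ gives $o_r(\bq_\gamma)\le Q/M$. Thus
\begin{equation}
\label{eq:leak}
\hS_\gamma(p)\le\bq_\gamma(g_r)+Q/M .
\end{equation}

Let $j(r,i)$ be a selection with zero sum, and write $a_{r,i}=a_{r,i,j(r,i)}$. Let $T$ consist of all guards (a)--(c), together with the guards (d) and (e) of index $j(r,i)$ for each list. For (S1), apply Lemma \ref{lem:realize} with $\co{e_i}_r=j(r,i)$, all other targets zero, and $b$ in the last message. Every guard of $T$ in row $r$ accepts $q^r$, and the ordinary type accepts $q^1$.

For (S2), fix any strategy $p$. Let $\tilde q^r$ be the sum of the messages that have $q(g_r)>0$ and are accepted by all guards of $T$ in row $r$. By linearity, these guards also accept $\tilde q^r$. By (a) and $M>1$, no message contributes to two rows. Put
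\[
\phi=\sum_{r=1}^\rho\big(1-\tilde q^r(g_r)\big).
\]
A message with $q(g_r)>0$ that does not contribute to $\tilde q^r$ is rejected by some guard of $T$ in row $r$. So \eqref{eq:leak} gives
\begin{equation}
\label{eq:phi}
\sum_{\gamma\in T}\big(\hS_\gamma(p)-1\big)\le\frac{|\Gamma|Q}{M}-\phi .
\end{equation}

From now on, evaluate the coordinates of row $r$ at $\tilde q^r$. Since $\sum_r\tilde q^r(s_l)\le1$, every shared state satisfies
\begin{equation}
\label{eq:supply}
\sum_{r}\co{s_l}_r\le\Lambda\Big(\rho-\sum_r\tilde q^r(g_r)\Big)=\Lambda\phi .
\end{equation}
Summing the constraints (b) over the rows gives $\co{v}_l-\co{v}_{l+1}\le\Lambda\phi$ for every $l$, with indices modulo $\rho$. Going around the cycle, we get $|\co{v}_r-\co{v}_1|\le\rho\Lambda\phi$ for every $r$.

Adding the selected constraints (d) and (e) gives $\co{w_i}_r\le a_{r,i}\co{v}_r$. Now sum the constraints (c) over the rows, and recall that $t(q)=q(b)+Mo_1(q)$. Using \eqref{eq:supply} and $\sum_{r,i}a_{r,i}=0$,
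\[
t(\tilde q^1)\le\Lambda\phi+\sum_{r,i}a_{r,i}\co{v}_r
=\Lambda\phi+\sum_{r,i}a_{r,i}\big(\co{v}_r-\co{v}_1\big)
\le\Lambda\phi+\rho^2k\bar a\Lambda\phi .
\]
Since $\tilde q^1$ is a sum of messages of $p$, we have $R_0(p)\ge L_0(\tilde q^1)\ge1-\phi-t(\tilde q^1)$. As $k\bar a\le\Lambda-2$, this yields
\[
1-R_0(p)\le\big(1+\Lambda+\rho^2k\bar a\Lambda\big)\phi\le\rho^2\Lambda^2\phi\le\frac{D\phi}{|\Gamma|}.
\]
Substituting in \eqref{eq:phi} and using $Q\le D$ proves (S2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:sum-weak}}

\begin{proof}
Fix $x\in\R_+^\Gamma$. For a list $(r,i)$ and $j\in[N]$, let $X_{r,i}(j)$ be the total weight of its guards (d) with index at most $j$ and its guards (e) with index at least $j$. Choose $j(r,i)$ to maximize $X_{r,i}$, and write $a_{r,i}=a_{r,i,j(r,i)}$. By assumption, $\alpha=\sum_{r,i}a_{r,i}$ is a nonzero integer.

Let $p^x$ be the strategy of Lemma \ref{lem:realize} with $b$ in $q^1$ and with targets
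\begin{gather*}
\co{e_i}_r=j(r,i),\qquad\co{v}_r=\frac1\alpha,\qquad\co{w_i}_r=\frac{a_{r,i}}\alpha,\\
\co{s_0}_r=\ind{r=1}-\sum_{i}\frac{a_{r,i}}\alpha,\qquad\co{s_l}_r=\frac{\chi_{l,r}}\alpha\quad(l\in[\rho]).
\end{gather*}
All targets lie in $[-\Lambda,\Lambda]$, and those of each shared state sum to zero over the rows. So $p^x$ exists, and it satisfies (W1).

By substitution, $q^r$ is accepted by the guards (a)--(c) of row $r$, by its guards (d) with index at most $j(r,i)$, and by its guards (e) with index $j(r,i)$. For a guard (e) with a larger index, the form is at least $1-2\bar a/M\ge0$, so this guard accepts too. Under $p^x$, each guard (a)--(c) thus has anchor sales at least $1$. The guards of list $(r,i)$ have weighted anchor sales at least $\max_jX_{r,i}(j)$.

Now take any strategy $p$. By \eqref{eq:leak}, each guard (a)--(c) has anchor sales at most $1+Q/M$. Fix a list $(r,i)$, and let $W$ be the total weight of its $2N$ guards. Call a message \emph{inconsistent} if it is accepted by a guard (d) of this list with index $j'$ and by a guard (e) of this list with index $j''<j'$. Adding their forms and using \eqref{eq:payload} gives $q(g_r)\le Q\|q\|_\infty/M$. Since $\sum_{q\in p}\|q\|_\infty\le d$, the sum of $q(g_r)$ over inconsistent messages is at most $dQ/M$.

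For any other message, let $j$ be the largest index of an accepting guard (d) of this list, or $j=1$ if there is none. All accepting guards of the list are then counted in $X_{r,i}(j)$. Together with \eqref{eq:leak}, this bounds the weighted anchor sales to the list under $p$ by
\[
\max_jX_{r,i}(j)+\frac{(d+1)Q}{M}\,W .
\]
Since $(d+1)Q\le D$, summing over all lists and over the guards (a)--(c) proves (W2).
\end{proof}

\end{document}
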